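# The Price of Uniform Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affinity, the gain in success probability due to transferred knowledge, sums to zero over targets when that knowledge is independent of the target. With dependence, transfer can help on every target at once. We ask how many transferred bits it takes to multiply a recipient's probability of success by $\rho$ on every target of size $k$. For every recipient, up to a small change in $\rho$ and a bounded number of bits, the answer is $\log\rho+\log(1+kS)$, where $S$ is an explicit measure of the flatness of the recipient's search distribution. Mutual information accounts only for the first term. For the most favorable recipient on a search space of size $N$, the cost of a fixed factor $\rho\ge2$ is $\max\{0,\log k-\log(N/k)/(\lfloor\rho\rfloor-1)\}+O_\rho(1)$ bits, a staircase with steps at the integers. The first formula also extends to recipients that query the target.

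**Keywords:** Transfer Learning · Algorithmic Search Framework · Affinity · Discrepancy

## 1 Introduction

Transfer learning is meant to improve on what a recipient could do alone. An improvement on average is of limited comfort to a recipient with one problem to solve, so it is natural to want an improvement whatever the target turns out to be. We call this *uniform transfer*.

Williams et al. [11] model transferred knowledge as an $n$-bit string given to a search algorithm, and call the resulting gain *affinity*. Their Conservation of Affinity theorem rules out uniform transfer when the string is independent of the target. Yet in their own grid example, one bit that depends on the target doubles the probability of success on every target. That example has a single target cell. How far can conservation fail when targets are larger?

In this work we answer the question for every recipient and every target size. One bit can nearly double success on all targets, but tripling it may take a number of bits proportional to $\log N$. We find the statistic of the recipient that sets the price, optimize it over recipients, and close by evaluating it for uniform, Zipf and product distributions.

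## 2 Distinctions from Prior Work

Earlier bounds in the search framework control average success through mutual information, or count favorable targets and resources [8–11]. We instead ask for a guarantee on all targets and charge for the length of the transferred string. Section 4.1 shows that mutual information cannot detect the resulting cost. Czumaj et al. [4] also study the factor by which advice improves search, but for one object hidden in a random permutation.

The closest combinatorial result concerns agreeable sets. For $m$ agents and $N$ items, some set of at most $\lfloor(N+m)/2\rfloor$ items is weakly preferred to its complement by every agent [7]. For additive utilities this follows from a polytope vertex argument [5]. In our terms, that argument handles a uniform recipient, and we claim no novelty for that case. To our knowledge, the price for general recipients, the flatness statistic and the staircase are new.

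Our proofs borrow three tools. Lemma 1 is Beck–Fiala rounding [1], with a one-sided count as in [6]. Lemma 3 randomizes the vertex argument just mentioned. Theorem 5 adapts the sorted deletion rule of Chekuri et al. [3].

## 3 Background

### 3.1 The Search Framework

A search problem [8] has a search space $\Omega=\{1,\dots,N\}$, a target $t\subseteq\Omega$ and an information resource $f$. Throughout, a *target* is any set of size $k$, where $1\le k<N$. We write $p=k/N$ and $I_\Omega=\log(1/p)$, with logarithms in base 2.

Under a decomposable metric [10], the probability of success is $\mathbf P_{\phi,f}(t)$, where $\mathbf P_{\phi,f}$ is a distribution on $\Omega$ determined by the algorithm and $f$.

### 3.2 Transfer and Affinity

As in [11], fix the recipient's own resource $f_{R_o}$. Let $q=\mathbf P_{\phi,f_{R_o}}$, which we call the *recipient*. A learned resource $l$ replaces $q$ by $P_l=\mathbf P_{\phi,f_{R_o+l}}$. We call $P_1,\dots,P_m$ a *library*, so an $n$-bit string gives $m=2^n$. The affinity of a distribution $\mathcal D$ over learned resources is
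$$\mathrm{Affin}(\mathcal D,t,f_{R_o})=\sum_l\mathcal D(l)P_l(t)-q(t).$$
For fixed $\mathcal D$ this sums to zero over targets. When the source depends on the target, $\mathcal D$ varies with $t$. The probability of success is then at most
$$M(t)=\max_l P_l(t),$$
with equality for a source that always sends the best resource.

## 4 Preliminaries

### 4.1 The Price of a Guarantee

A library **guarantees factor $\rho$** for $q$ if $M(t)\ge\rho\,q(t)$ for every target $t$. The **price** $m_q(\rho)$ is the least size of such a library, so the guarantee costs $\lceil\log m_q(\rho)\rceil$ bits. Lower bounds on the price hold for all sources and all algorithms. Upper bounds describe what a well-informed source can achieve with a suitably designed algorithm.

Order $\Omega$ so that $q_1\ge\dots\ge q_N$. Let $Q(i)=q_1+\dots+q_i$, and interpolate linearly to obtain a concave function on $[0,N]$. Call $\rho$ **feasible** if $\rho Q(k)\le1$. Infeasible factors have infinite price, while the $N$ point masses guarantee every feasible factor. Averaging $\sum_lP_l(t)\ge\rho q(t)$ over targets gives
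$$m_q(\rho)\ge\rho.\tag{1}$$

Measured in mutual information, every feasible factor $\rho>1$ is cheap. Let the source resource be a single point, which the recipient then queries. Choose each $i\in t$ with probability $\rho q_i$, and spread the remaining probability outside $t$ in proportion to $q$. The success probability is $\rho q(t)$. No point $i$ has probability above $\rho q_i$, so the mutual information with the target is at most $\log\rho$ under every prior.

### 4.2 Flatness

Divide $[0,1)$ into the intervals $\Lambda_i=[Q(i-1),Q(i))$. Put $u(x)=q_i$ for $x\in\Lambda_i$ and $u(x)=0$ for $x\ge1$. The **flatness** of $q$ at scale $h>0$ is
$$S_q(h)=\int_0^1\frac{u(x+h)}{u(x)}\,dx.$$
It is the average ratio by which probabilities shrink when we move a mass $h$ down the recipient's ranking. It lies in $[0,1]$ and is nonincreasing in $h$. For uniform $q$ and $h\le1$ it equals $1-h$. We set
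$$G_q(\rho)=\rho\,\bigl(1+k\,S_q(1/\rho)\bigr).$$

## 5 Theoretical Results

Our first theorem shows that $G_q$ determines the price. All proofs are in the Appendix.

**Theorem 1 (Price of Uniform Transfer).** *For every recipient $q$, every feasible $\rho\ge1$ and every $\varepsilon\in(0,1)$,*
$$m_q\bigl((1-\varepsilon)\rho\bigr)\le\frac6\varepsilon\,G_q(\rho)\qquad\text{and}\qquad m_q\bigl((1+\varepsilon)\rho\bigr)\ge\frac\varepsilon2\,G_q(\rho).$$

Apart from the slack in $\rho$, the cost is therefore
$$\log\rho+\log\bigl(1+kS_q(1/\rho)\bigr)$$
bits, to within $\log(1/\varepsilon)+O(1)$. The error does not depend on $q$, $N$, $k$ or $\rho$. The second term grows with $k$: larger targets are easier to find, but more expensive to help with uniformly.

No recipient can be steep at every scale, because the search space is finite. This leads to a bound that holds for all recipients.

**Theorem 2 (Conservation under Dependence).** *If a library of size $m$ guarantees a factor $\rho\ge2$ for some recipient, then*
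$$\bigl(\lfloor\rho\rfloor-1\bigr)\,\log\Bigl(1+\frac{k}{m-1}\Bigr)\le I_\Omega.$$

By (1), each bit can at most double the factor. Theorem 2 shows that this doubling soon stops. If $k=N^\gamma$ for fixed $\gamma\in(0,1)$, then $o(\log N)$ bits guarantee only a bounded factor. The next result shows that the floor function reflects the true behavior of the price.

**Theorem 3 (Transfer Staircase).** *Let $m^*(\rho)=\min_q m_q(\rho)$.*

*(a) One bit suffices, that is, $m^*(\rho)\le2$, if and only if $\rho\le2-\frac{k-1}{N-1}$.*

*(b) For each $\rho\ge2$ there is a constant $C_\rho$ such that, whenever $\rho p\le1$,*
$$1+k\,p^{1/(\lfloor\rho\rfloor-1)}\;\le\;m^*(\rho)\;\le\;C_\rho\Bigl(1+k\,p^{1/(\lfloor\rho\rfloor-1)}\Bigr).$$

The condition $\rho p\le1$ is necessary, since $Q(k)\ge p$. In bits, part (b) reads
$$\log m^*(\rho)=\max\Bigl\{0,\ \log k-\frac{I_\Omega}{\lfloor\rho\rfloor-1}\Bigr\}+O_\rho(1).$$
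Going from a factor of $3$ to $3.99$ costs a bounded number of bits. Going from $2.99$ to $3$ can cost a constant fraction of $\log N$.

We next measure the gain additively, as affinity does.

**Theorem 4 (Plateau of Guaranteed Affinity).** *Let $A(m)$ be the maximum of $\min_t[M(t)-q(t)]$ over all recipients and all libraries of size $m$. Then $A(1)=0$ and $A(2)=(1-p)k/(N-1)$. For $2\le m\le1+k^2/(N-k)$,*
$$(1-p)\,\frac{k+m-2}{N+m-3}\;\le\;A(m)\;\le\;(1-p)\,\frac{k+m-1}{N}.$$

Fix $p$ and let $N$ grow. The first bit raises the affinity that can be guaranteed from $0$ to $p(1-p)$, the value of one extra blind guess. Further bits add nothing in the limit as long as $m=o(N)$.

So far the recipient's own resource has been fixed, as in the definition of affinity. Suppose instead that it answers $s$ distinct adaptive queries of the form "is $i\in t$?", and that the search succeeds if some answer is yes. All answers before the first success are no. The algorithm is therefore described by a random $s$-element set $V$, and its success probability is $g(t)=\Pr(V\cap t\ne\emptyset)$.

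A library now consists of random $s$-element sets $V_l$ with success probabilities $g_l$. Let $m_V(\rho)$ be the least size of a library with $\max_l g_l(t)\ge\rho g(t)$ for every target, and put $q_i=\Pr(i\in V)/s$.

**Theorem 5 (Price of Uniform Transfer with Queries).** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all $N$, $k$, $s$, $V$ and $\rho\ge1$,*
$$m_V\bigl((1+\varepsilon)\rho\bigr)\ge c_\varepsilon\,G_q(\rho).$$
*If $s\rho Q(k)\le\varepsilon$, then also $m_V\bigl((1-\varepsilon)^2\rho\bigr)\le 6G_q(\rho)/\varepsilon$.*

The lower bound thus survives any number of queries. It is tight when every target is hard for the recipient.

## 6 Examples and Applications

### 6.1 Examples

Take the $16\times16$ grid of [11] with a uniform recipient. For $k=1$, naming the half that contains the target guarantees factor 2. For $k=16$, no one-bit scheme guarantees more than $17/16$, because Lemma 3 with $b=N$ gives $\rho\le1+(m-1)/k$. By Theorem 3(a), a suitable nonuniform recipient gets $33/17$ from one bit.

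For a larger example, let $N=2^{1000}$ and $k=2^{400}$. Theorem 3 gives the following lower bounds, each attained to within $O_\rho(1)$ bits.

| Factor $\rho$ | $[2,3)$ | $[3,4)$ | $[4,5)$ | $[5,6)$ | $[6,7)$ |
|---|---|---|---|---|---|
| Bits | 0 | 100 | 200 | 250 | 280 |

Fewer than three bits of mutual information suffice for every entry.

### 6.2 Which Recipients Are Cheap to Help?

**Zipf recipients.** Let $q_i=1/(iH_N)$, where $H_N$ is the $N$th harmonic number. If $x\in\Lambda_i$ and $x+h\in\Lambda_j$, then
$$hH_N\le H_j-H_{i-1}\le1+\ln(j/i).$$
Hence $u(x+h)/u(x)=i/j\le e^{1-hH_N}$. For feasible $\rho=1/h$ we have $hH_N\ge H_k\ge\ln k$, and so
$$G_q(\rho)\le(1+e)\rho.$$
Up to the slack in Theorem 1, a Zipf recipient pays only the unavoidable $\log\rho+O(1)$ bits, for every target size and every feasible factor.

**Product recipients.** Let the recipient draw $d$ independent symbols from a fixed distribution $\pi$ on a finite alphabet. Suppose that $-\log\pi$ has mean $H$ and variance $\sigma^2>0$ under $\pi$. Let $k=\lfloor2^{\kappa d}\rfloor$ with $0<\kappa<H$. Write $z(h)=\Phi^{-1}((1+h)/2)$, where $\Phi$ is the standard normal distribution function. For fixed $\rho>1$,
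$$\log m_q(\rho)=\kappa d-2\sigma z(1/\rho)\sqrt d+o(\sqrt d).$$

To see this, note first that $Q(k)\to0$ by the law of large numbers, so every fixed factor is eventually feasible. By the central limit theorem, the nondecreasing functions $(-\log u(x)-dH)/(\sigma\sqrt d)$ converge to $\Phi^{-1}(x)$ uniformly on compact subsets of $(0,1)$. For fixed $h\in(0,1)$, the gap $\Phi^{-1}(x+h)-\Phi^{-1}(x)$ has minimum $2z(h)$ and diverges at both ends of $(0,1-h)$. Using monotonicity near those ends, we obtain $\log S_q(h)=-(2z(h)+o(1))\sigma\sqrt d$. Now apply Theorem 1 at $\rho/(1\pm\varepsilon)$ and let $\varepsilon\to0$.

For such a recipient, even a guaranteed improvement of one percent costs $(1-o(1))\log k$ bits.

## 7 Conclusion

Dependence between source and target breaks conservation of affinity, and we have measured by how much. The number of bits needed to help on every target is set by the target size and the flatness of the recipient. It can far exceed the mutual information involved, and for the best recipient it jumps at each integer factor.

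These guarantees range over all targets of a given size. Structured families of targets may be much cheaper, and their price remains to be found. We have also not determined the best constants $C_\rho$, or the exact price for a given recipient without slack in $\rho$.

## Appendix: Proofs

Given a library, let $c_i=\sum_lP_l(i)$ and $\bar c(Y)=\max_{i\in Y}c_i$. Note that $\sum_ic_i=m$.

**Lemma 1 (Balanced Subsets).** *Let $Y\subseteq\Omega$ be nonempty, let $0\le r\le|Y|$ be an integer, and put $\theta=r/|Y|$. Some $r$-element set $t\subseteq Y$ satisfies $q(t)\ge\theta q(Y)$ and $P_l(t)\le\theta+\bar c(Y)$ for all $l$.*

*Proof.* Start from $x\in[0,1]^Y$ with all coordinates equal to $\theta$. We keep $\sum_i x_i=r$ throughout. Let $F$ be the current set of fractional coordinates, and call $l$ *active* if
$$\sum_{i\in F}(1-x_i)P_l(i)>\bar c(Y).$$

Suppose $F\ne\emptyset$. Then $\sum_{i\in F}x_i$ is a positive integer, so $|F|\ge2$. The left sides above sum over $l$ to at most $\bar c(Y)(|F|-1)$, so at most $|F|-2$ indices are active. Hence some nonzero direction supported on $F$ preserves $\sum_i x_i$ and every active $P_l\cdot x$. Choose its sign so that $q\cdot x$ does not decrease, and move until another coordinate reaches 0 or 1.

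Repeating this, we end at the indicator of a set $t$ with $|t|=r$ and $q(t)\ge\theta q(Y)$. When $l$ is first inactive, we still have $P_l\cdot x=\theta P_l(Y)\le\theta$. Only coordinates that are fractional at that time change later, and they add at most $\bar c(Y)$. ∎

**Lemma 2.** *Let $a,h>0$. If $\bar c(Y)\ge a\min_{i\in Y}q_i$ for every $Y$ with $q(Y)\ge h$, then $m\ge aS_q(h)$.*

*Proof.* Fix $y>0$. Let $Y_1=\{i:q_i>y\}$ and $Y_2=\{i\in Y_1:c_i>ay\}$. The hypothesis forces $q(Y_1\setminus Y_2)<h$, so
$$q(Y_1)-h<q(Y_2)\le Q(|Y_2|).$$
We have $u(x+h)>y$ exactly when $x<q(Y_1)-h$. Each nonempty $\Lambda_i$ contributes 1 to $\int dx/u(x)$. Therefore
$$\int_0^1\frac{\mathbf 1[u(x+h)>y]}{u(x)}\,dx\le\int_0^{Q(|Y_2|)}\frac{dx}{u(x)}\le|Y_2|\le\bigl|\{i:c_i>ay\}\bigr|.$$
Integrating over $y>0$ gives $S_q(h)\le\sum_ic_i/a=m/a$. ∎

**Theorem 1 (Price of Uniform Transfer).**

*Proof.* Put $h=1/\rho$ and $S=S_q(h)$.

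*Lower bound.* Suppose a library of size $m$ guarantees $(1+\varepsilon)\rho$, and let $q(Y)\ge h$. Then $(1+\varepsilon)\rho q(Y)>1$, so no target contains $Y$, and $|Y|>k$. Lemma 1 with $r=k$ and $\theta=k/|Y|$ gives
$$(1+\varepsilon)\rho\,\theta q(Y)\le\theta+\bar c(Y).$$
Since $\rho q(Y)\ge1$, it follows that
$$\bar c(Y)\ge\varepsilon\rho\,\theta q(Y)\ge\varepsilon\rho k\min_{i\in Y}q_i.$$
Lemma 2 yields $m\ge\varepsilon\rho kS$. Together with (1), this gives $G_q(\rho)\le m+m/\varepsilon\le2m/\varepsilon$.

*Upper bound.* Put $\eta=\varepsilon h/2$. The library has two parts. Any vector below with mass less than 1 is completed arbitrarily to a distribution.

For the first part, let $W_j=[j\eta,\,j\eta+h+\eta)$ for $0\le j<\lceil1/\eta\rceil$. Resource $j$ gives element $i$ the mass $|\Lambda_i\cap W_j|/(h+\eta)$.

For the second part, let $v_i=u(Q(i-1)+h)$ and $d_i=\min\{1,kv_i/\eta\}$. Since $u$ is nonincreasing,
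$$v_{i+1}\le\int_{\Lambda_i}\frac{u(x+h)}{u(x)}\,dx,$$
where both sides vanish if $q_i=0$. Thus $\sum_id_i\le1+kS/\eta$. Put each $d_i$ in its own bin, and merge two bins whenever their total is at most 1. At the end, at most one bin has total at most $1/2$, so there are at most $3+2kS/\eta$ bins. Each bin becomes a resource that gives mass $d_i$ to each of its elements.

The size of the library is at most
$$4+\frac{1+2kS}{\eta}=4+\frac{2\rho(1+2kS)}{\varepsilon}\le\frac6\varepsilon\,G_q(\rho).$$

Now take a target $t$ with $q(t)>0$, and let $i$ be its smallest element. The second part ensures $M(t)\ge d_i$. If $d_i=1$, then $M(t)=1\ge\rho q(t)$ by feasibility.

Otherwise $kv_i\le\eta M(t)$. Let $x_0=Q(i-1)$. Some $W_j$ contains $[x_0,x_0+h)$. Every interval $\Lambda_{i'}$ with $i'\in t$ lies in $[x_0,1)$, and if it meets $[x_0+h,1)$ then its length is at most $v_i$. Hence
$$q(t)\le(h+\eta)P_j(t)+kv_i\le(h+2\eta)M(t)=\frac{1+\varepsilon}{\rho}\,M(t).$$
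This implies $M(t)\ge(1-\varepsilon)\rho q(t)$. ∎

**Lemma 3 (Mass in a Range of Ranks).** *Suppose a library of size $m$ guarantees $\rho$ for $q$, and let $\beta=(m-1)/(k+m-1)$. For every real $b\in[0,N]$,*
$$\rho\,\bigl(Q(b)-Q(\beta b)\bigr)\le1.$$

*Proof.* If $b\le k+m-1$, then $b-\beta b\le k$, and concavity gives $Q(b)-Q(\beta b)\le Q(k)\le1/\rho$.

Otherwise let $\theta=(k+m-1)/b<1$ and $x_i=\theta\,\bigl|[i-1,i]\cap[0,b]\bigr|$. Then $q\cdot x=\theta Q(b)$ and $\max_lP_l\cdot x\le\theta$. The point $x$ lies in the polytope
$$\Pi=\Bigl\{y\in[0,1]^\Omega:\ \sum_iy_i=k+m-1,\ \ (P_l-P_1)\cdot(y-x)=0\text{ for }2\le l\le m\Bigr\}.$$
Write $x=\mathbb EX$, where $X$ is a random vertex of $\Pi$. On $\Pi$, the function $\max_lP_l\cdot y$ differs from $P_1\cdot y$ by a constant. It is therefore affine there, and $\mathbb E\max_lP_l\cdot X\le\theta$.

A vertex of $\Pi$ has at most $m$ fractional coordinates. Their sum is an integer, so it is at most $m-1$. Thus at least $k$ coordinates of $X$ equal 1. Let $t$ consist of $k$ of them, so that $\mathbb EM(t)\le\theta$.

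The vector $z=\mathbb E(X-\mathbf 1_t)$ satisfies $0\le z_i\le x_i\le\theta$ and $\sum_iz_i=m-1=\theta\beta b$. Since $q$ is sorted, $q\cdot z\le\theta Q(\beta b)$. Therefore
$$\theta\ge\mathbb EM(t)\ge\rho\,\mathbb Eq(t)=\rho\,q\cdot(x-z)\ge\rho\theta\bigl(Q(b)-Q(\beta b)\bigr).\qquad∎$$

**Theorem 2 (Conservation under Dependence).**

*Proof.* By (1), $m\ge2$. Let $J=\lfloor\rho\rfloor$. Summing Lemma 3 over $b=N,\beta N,\dots,\beta^{J-2}N$ gives
$$\rho\,Q(\beta^{J-1}N)\ge\rho-(J-1)\ge1\ge\rho\,Q(k).$$
Since $Q(k)\le1/2<1$, we have $q_k>0$, so $Q$ is strictly increasing on $[0,k]$. Hence $\beta^{J-1}N\ge k$, that is, $\beta^{J-1}\ge p$. Take logarithms and use $1/\beta=1+k/(m-1)$. ∎

**Theorem 3 (Transfer Staircase).**

*Proof.* (a) For a uniformly random target, $\mathbb EM(t)$ is convex in $(P_1,P_2)$, so it is maximized by a pair of point masses. Thus
$$\mathbb EM(t)\le2p-\frac{k(k-1)}{N(N-1)}=p\Bigl(2-\frac{k-1}{N-1}\Bigr).\tag{2}$$
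Since $\mathbb Eq(t)=p$, the stated condition is necessary.

Conversely, let $P_1$ be the point mass at 1 and let $P_2$ be uniform on the other elements. Put $w_1=1-\frac{k-1}{N-1}$ and $w_i=\frac1{N-1}$ for $i\ge2$. Then $M(t)=w(t)$ for every target. The total mass of $w$ is $2-\frac{k-1}{N-1}$, so normalizing $w$ gives the required recipient.

(b) Let $J=\lfloor\rho\rfloor$. The previous proof gives $m-1\ge k\beta\ge kp^{1/(J-1)}$, which is the lower bound.

For the upper bound, put $\rho_1=(\rho+J+1)/2$ and $\delta=(J+1)/\rho_1-1\in(0,1)$. Let
$$a=\lceil k/\delta\rceil\le2k/\delta,\qquad K=\Bigl\lfloor\Bigl(\frac{N}{(J+1)a}\Bigr)^{1/(J-1)}\Bigr\rfloor.$$

If $K=0$, then $p\ge\delta/(2J+2)$. The factor $\rho$ is feasible for the uniform recipient, and the $N$ point masses form a library of size $k/p=O_\rho(kp^{1/(J-1)})$.

If $K\ge1$, then $\Omega$ contains $J+1$ disjoint groups of sizes $1,a,aK,\dots,aK^{J-1}$. Let $q$ spread mass $1/(J+1)$ evenly over each group. Then
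$$Q(k)\le\frac{1+k/a}{J+1}\le\frac1{\rho_1},$$
so $\rho_1$ is feasible. A shift by $1/(J+1)$ moves each group onto the next, and the last group beyond 1. Therefore
$$S_q(1/\rho_1)\le S_q\bigl(1/(J+1)\bigr)\le\max\{1/a,\,1/K\}.$$
Here $k/a\le1$ and $1/K\le2\bigl((2J+2)p/\delta\bigr)^{1/(J-1)}$. Theorem 1, applied at $\rho_1$ with $\varepsilon=1-\rho/\rho_1$, completes the proof. ∎

**Theorem 4 (Plateau of Guaranteed Affinity).**

*Proof.* Taking $P_1=q$ shows $A(m)\ge0$. Averaging over targets gives $A(1)=0$. By (2), $A(2)\le p\bigl(1-\frac{k-1}{N-1}\bigr)=(1-p)k/(N-1)$, which the construction below attains.

*Lower bound.* Let $\alpha=(k+m-2)/(N+m-3)\le1$. Choose positive integers $j_1,\dots,j_{m-1}$ with sum $k+m-2$. Since
$$\sum_l\lfloor j_l/\alpha\rfloor>(N+m-3)-(m-1)=N-2,$$
we can partition $\{2,\dots,N\}$ into possibly empty blocks $B_l$ with $|B_l|\le j_l/\alpha$. The library consists of the point mass at 1 and the uniform distributions on the nonempty blocks. The recipient picks element 1 with probability $1-\alpha$, and otherwise picks uniformly from $\Omega$.

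If $1\in t$, then $M(t)=1$ and $q(t)=1-\alpha+\alpha p$. If $1\notin t$, then some $B_l$ contains at least $j_l$ elements of $t$, because $\sum_l(j_l-1)=k-1$. In that case $M(t)\ge\alpha$ and $q(t)=\alpha p$. Either way, $M(t)-q(t)\ge\alpha(1-p)$.

*Upper bound.* Suppose $M(t)\ge q(t)+A$ for all targets, where $A\ge0$. Then the library guarantees $\rho=1+A/p$ for the recipient $q'_i=(q_i+A/k)/\rho$. Let $Q'$ be its cumulative function. The assumption $m\le1+k^2/(N-k)$ is equivalent to $\beta N\le k$. Using in turn Lemma 3 with $b=N$, concavity, and $\rho Q'(k)\le1$, we get
$$1\ge\rho\bigl(1-Q'(\beta N)\bigr)\ge\frac{1-\beta}{1-p}\,\rho\bigl(1-Q'(k)\bigr)\ge\frac{1-\beta}{1-p}\,(\rho-1).$$
Hence $A=p(\rho-1)\le p(1-p)/(1-\beta)=(1-p)(k+m-1)/N$. ∎

**Theorem 5 (Price of Uniform Transfer with Queries).**

*Proof. Upper bound.* The hypothesis makes $\rho$ feasible for $q$. Take the library from Theorem 1, and let $V_l$ be an $s$-element set containing $s$ independent draws from $P_l$. For a target $t$, put $y=s(1-\varepsilon)\rho q(t)\le\varepsilon$. Since $g(t)\le sq(t)$,
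$$\max_lg_l(t)\ge1-e^{-y}\ge(1-\varepsilon)y\ge(1-\varepsilon)^2\rho\,g(t).$$

*Lower bound.* Suppose a library of size $m$ guarantees $\rho'=(1+\varepsilon)\rho$. Put $\delta=\varepsilon^3/20$ and $\lambda=\varepsilon\delta^3/2$. All $s$-element sets meet a uniformly random target with the same probability, so averaging gives $m\ge\rho$. If $k<\delta^{-2}$, then $G_q(\rho)\le(1+\delta^{-2})m$ and we are done. Assume $k\ge\delta^{-2}$.

Define $P_l(i)=g_l(\{i\})/s$, and define $c_i$ and $\bar c$ from these distributions. Because $g(Y)\ge q(Y)$, every set with $q(Y)\ge1/\rho$ has more than $k$ elements. We claim that every such set satisfies
$$\bar c(Y)\ge\lambda k/|Y|.\tag{3}$$

Assume (3) for now. Given such a set $Y$, take a minimal $Y'\subseteq Y$ with $q(Y')\ge1/\rho$. Then $|Y'|\ge2$ and $(|Y'|-1)\min_{i\in Y}q_i<1/\rho$, so
$$\bar c(Y)\ge\frac{\lambda k}{|Y'|}\ge\frac{\lambda\rho k}{2}\min_{i\in Y}q_i.$$
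Lemma 2 gives $m\ge\lambda\rho kS_q(1/\rho)/2$. Hence $G_q(\rho)\le(1+2/\lambda)m$, as required.

To prove (3), put $\theta=k/|Y|$ and $\gamma=1-(1-\theta)^s$, and suppose that $\bar c(Y)<\lambda\theta$.

*Step 1: Sampling.* Let $R$ contain each element of $Y$ independently with probability $\theta$. Then $\mathbb Eg_l(R)\le\gamma$ for each $l$. By concavity of $j\mapsto1-(1-\theta)^j$,
$$\mathbb Eg(R)\ge\gamma\,\mathbb E|V\cap Y|/s=\gamma q(Y)\ge\gamma/\rho.$$
A uniformly random $k$-element subset of $Y$ misses $j$ given elements of $Y$ with probability at most $(1-\theta)^j$. Its expected $g$-value is therefore also at least $\gamma/\rho$. Since $\rho'g(t)\le1$ on targets, $\theta\le\gamma\le1/(1+\varepsilon)$. Moreover, $\gamma\ge s\theta(1-\theta)^{s-1}\ge s\theta(1-\gamma)$. These inequalities give
$$1-\theta\ge\varepsilon/2,\qquad s\theta\le2\gamma/\varepsilon,\qquad s\bar c(Y)\le\delta^3\gamma.\tag{4}$$

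*Step 2: Deletion.* For $i\in Y$ and each $l$, let
$$Z_{l,i}=g_l\bigl(\{j\in R\setminus\{i\}:g_l(\{j\})\le g_l(\{i\})\}\bigr).$$
Let $D_i$ be the event that $Z_{l,i}>(1+\delta)\gamma$ for some $l$. Let $U$ consist of those $i\in R$ for which $D_i$ fails. For each $l$, if $U$ is nonempty, take $i\in U$ with the largest $g_l(\{i\})$. Subadditivity and (4) give
$$g_l(U)\le Z_{l,i}+g_l(\{i\})\le(1+2\delta)\gamma.\tag{5}$$
The bound is trivial for empty $U$.

We use the Efron–Stein inequality [2, Theorem 3.1]: if $Z$ is a function of independent variables and $Z^{(j)}$ is a function of all but the $j$th, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z^{(j)})^2$. Take $Z=Z_{l,i}$, and let $Z^{(j)}$ be its value when $j$ is removed from $R$. The difference $Z-Z^{(j)}$ is the probability that $V_l$ meets the set defining $Z$ in $j$ alone. These differences lie in $[0,g_l(\{i\})]$ and sum to at most $Z$. Hence $\operatorname{Var}Z_{l,i}\le g_l(\{i\})\gamma$. By Chebyshev's inequality and (4),
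$$\Pr(D_i)\le\sum_l\frac{g_l(\{i\})}{\delta^2\gamma}=\frac{sc_i}{\delta^2\gamma}\le\delta.$$

The event $D_i$ depends only on $R\setminus\{i\}$, so $\mathbb E|R\setminus U|\le\delta k$. It is also increasing in $R$. For fixed $V$, conditioning on $i$ being the smallest element of $V\cap R$ therefore cannot raise its probability. It follows that
$$\mathbb Eg(U)\ge(1-\delta)\,\mathbb Eg(R)\ge(1-\delta)\gamma/\rho.\tag{6}$$

*Step 3: Restoring the size.* Let $\Delta=\bigl||U|-k\bigr|/k$. Since $|R|$ has mean $k$ and variance at most $k$, we have $\mathbb E\Delta\le\delta+k^{-1/2}\le2\delta$.

If $|U|\ge k$, a uniformly random target $t\subseteq U$ has $\mathbb Eg(t)\ge(k/|U|)g(U)$. The guarantee and (5) give
$$\rho'g(U)\le(1+\Delta)(1+2\delta)\gamma.$$

If $|U|<k$, use Lemma 1 to complete $U$ to a target with $k\Delta$ elements of $Y\setminus U$. By (4), this raises each $g_l$ by at most
$$s\Bigl(\frac{k\Delta}{|Y|-k}+\bar c(Y)\Bigr)=\frac{s\theta\Delta}{1-\theta}+s\bar c(Y)\le\frac{4\gamma\Delta}{\varepsilon^2}+\delta\gamma.$$

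In both cases, $\rho'g(U)\le\gamma(1+3\delta+7\Delta/\varepsilon^2)$. Taking expectations and using (6),
$$(1+\varepsilon)(1-\delta)\le1+3\delta+14\delta/\varepsilon^2.$$
This implies $\varepsilon\le19\delta/\varepsilon^2$, contradicting $\delta=\varepsilon^3/20$. Thus (3) holds. ∎
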